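# Optimal resampling of Gaussian vectors and the limits of randomized dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a centered $d$-dimensional Gaussian vector with positive definite covariance matrix $M$. We consider estimators of $E(g(X))$ that obtain each new sample by redrawing an earlier one along a subspace, with subspaces and weights chosen independently of the samples. The cost is the number of normal variables drawn. For every square-integrable $g$, we determine the best product of cost and variance in this class within a factor of 24. With a suitable $g$-dependent factorization of $M$, Kahalé's randomized dimension reduction algorithm is within a factor $O(\ln d)$ of this optimum, and the logarithm cannot be removed. For every $M$, his PCA bound is optimal in the class, up to a constant, over $(\kappa,M)$-Lipschitz functions of unrestricted evaluation time. Over Lipschitz functions it can be improved by a factor of up to $d$, and we find the optimal order in the class.

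Keywords: Gaussian vectors, Monte Carlo simulation, dimension reduction, principal components analysis, hit-and-run, lower bounds

## 1 Introduction

Option prices and many quantities in spatial statistics have the form $\mu=E(g(X))$, where $X\sim N(0,M)$. We assume that $M$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and call a $d\times d$ matrix $A$ a *factor* if $AA^T=M$. An independent sample $AU$, with $U\sim N(0,I_d)$, uses $d$ normal variables and a matrix-vector product. Randomized dimension reduction (Kahalé 2020) saves work by redrawing only the first few components of $U$ in most iterations. Its Gaussian version, GRDR (Kahalé 2023), draws fewer than $2d$ normal variables on average and updates one vector per variable drawn. If $A$ comes from principal components analysis (PCA) and $g$ is $(\kappa,M)$-Lipschitz, a mean-square condition recalled in Section 4, Kahalé (2023) tunes GRDR so that its output $f_n$ satisfies
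$$\operatorname{Var}(f_n)\le\frac{2\kappa^2}{d}\Big(\sum_{i=1}^d\sqrt{\lambda_i}\Big)^2.\tag{1}$$

The closest earlier optimality results fix the coordinate system. Kahalé (2020) shows that harmonic redrawing probabilities are within a logarithmic factor of the best probabilities, and compares his method with a class of multilevel estimators. Kahalé (2021) gives a lower bound for multilevel estimators built from functions of the first coordinates. Greenwood, McKeague and Wefelmeyer (1998) derive asymptotic information bounds for Gibbs samplers with deterministic or random sweeps. The choice of directions or scan probabilities has been studied under criteria that do not involve the integrand (Christen et al. 2012; Chimisov, Łatuszyński and Roberts 2018).

This paper asks how much can be gained by changing the factor, the pattern of redraws, or the analysis. We study *resampling estimators*, which may redraw any earlier sample along any subspace and may weight the samples arbitrarily. These choices can depend on $g$ and $M$, but not on the samples. Performance is measured by $\Psi$, the variance times the expected number of normal variables drawn. We prove the following.

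1. For every square-integrable $g$, the infimum of $\Psi$ lies between $W/2$ and $12W$, where $W$ is given by a formula in the Hermite coefficients (Theorems 3.1 and 3.2).
2. For every such $g$, some factor brings GRDR within $O(\ln d)$ of every resampling estimator. An example shows that this is sharp (Theorems 3.3 and 3.4).
3. For every $M$, there is a $(\kappa,M)$-Lipschitz polynomial on which no resampling estimator beats (1) by more than a constant factor at equal cost (Theorem 4.1). This polynomial may be expensive to evaluate. For diagonal $M$, a function computable in linear time gives the same bound up to a factor $\ln^7d$ (Proposition 4.1).
4. For $\kappa$-Lipschitz functions, the optimal worst-case order of $\Psi$ is $\kappa^2\operatorname{tr}(M)$. GRDR attains it with PCA and new redrawing probabilities (Theorem 4.2).

In the first two results, the good factors and directions are shown to exist, and we do not bound the time needed to find them. The lower bounds do not apply to methods outside the class, such as quasi-Monte Carlo, antithetic sampling or general control variates.

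## 2 Reminder on Hermite expansions and GRDR

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, under $N(0,I_d)$ in the case of functions on $\mathbb R^d$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. Assume that $\Sigma:=\operatorname{Var}(g(X))\in(0,\infty)$. Given a factor $A$, set $f(u):=g(Au)$ and $\bar f:=f-\mu$. All other factors have the form $AO$ with $O$ orthogonal.

Let $(H_\alpha)$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite basis, and let $h_\alpha:=\langle h,H_\alpha\rangle$. The operators $a_i:=\partial_i$ and $a_i^*:=u_i-\partial_i$ satisfy
$$a_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i},\qquad a_i^*H_\alpha=\sqrt{\alpha_i+1}\,H_{\alpha+e_i}.$$
For a subspace $V$ with orthogonal projection $\pi_V$, define
$$P_Vh(u):=E\,h(u+\pi_V(Z-u)),\qquad Z\sim N(0,I_d).$$
This is the orthogonal projection of $h$ onto the functions invariant under translation by $V$. Hence $P_{V'}P_V=P_{V'}$ for $V\subseteq V'$. We write $P_v$ when $V$ is spanned by $v$. If $V=\operatorname{span}(e_1,\dots,e_k)$, then $P_V$ keeps the coefficients with $\alpha_1=\dots=\alpha_k=0$.

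If $h$ is locally Lipschitz and $h,\nabla h$ are square-integrable, then $\|\partial_ih\|^2=\sum_\alpha\alpha_ih_\alpha^2$. After a rotation, this gives the Poincaré inequality
$$\|h-P_Vh\|^2\le\operatorname{tr}(\pi_VG_h),\qquad G_h:=E(\nabla h(U)\nabla h(U)^T).\tag{2}$$

GRDR takes a factor $A$ and numbers $1=q_0\ge\dots\ge q_{d-1}>0$. It sets $n=\lceil d/\sum_iq_i\rceil$ and draws $U\sim N(0,I_d)$. For $1\le k<n$, it redraws the first $J_k$ components of the current vector, where the $J_k$ are independent and $\Pr(J_k>i)=q_i$. The output $f_n$ is the average of $f$ over the $n$ vectors. Let
$$C(i):=\|P_{\operatorname{span}(e_1,\dots,e_i)}\bar f\|^2,\qquad\Delta_i:=C(i)-C(i+1).$$
Kahalé (2023, Section 3.2) shows that
$$\operatorname{Var}(f_n)\le\frac2d\Big(\sum_{i=0}^{d-1}q_i\Big)\sum_{i=0}^{d-1}\frac{\Delta_i}{q_i},\tag{3}$$
and that, for $q_i=1/(i+1)$,
$$\operatorname{Var}(f_n)\le\frac{2(1+\ln d)}{d}\sum_{i=0}^{d-1}C(i).\tag{4}$$

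## 3 Optimal resampling for a given function

### 3.1 The class of estimators

A *plan* consists of an integer $n\ge0$, indices $r(k)\in\{0,\dots,k-1\}$ and subspaces $V_k\subseteq\mathbb R^d$ for $1\le k\le n$, and real weights $w_0,\dots,w_n$ with sum 1. The plan may be random, and its law may depend on $g$ and $M$. Let $Z^0,Z^1,\dots$ be independent $N(0,I_d)$ vectors that are independent of the plan. Set $U^0:=Z^0$ and
$$U^k:=U^{r(k)}+\pi_{V_k}(Z^k-U^{r(k)}),\qquad\hat\mu:=\sum_{k=0}^nw_kf(U^k).$$
We call $\hat\mu$ a *resampling estimator*. Given the plan, each $U^k$ is standard Gaussian, so $\hat\mu$ is conditionally unbiased. Its cost is $N:=d+\sum_k\dim V_k$. In the spirit of Glynn and Whitt (1992), let
$$\Psi(\hat\mu):=E(N)\,E((\hat\mu-\mu)^2).$$

Changing $A$ only rotates the subspaces, so the class does not depend on $A$. It contains standard Monte Carlo, and GRDR with any factor, for which $E(N)<2d$. It also contains stationary Gibbs and hit-and-run samplers with state-independent scans, and the randomly anchored multilevel estimator of Kahalé (2021) applied to Gaussian inputs.

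Define
$$W_0:=\inf_{A,p}\sum_{\alpha\ne0}\frac{f_\alpha^2}{p\cdot\alpha},\qquad W:=\Sigma+W_0,\tag{5}$$
where $A$ ranges over factors and $p$ over probability vectors in $\mathbb R^d$ with positive entries. Taking $p$ uniform shows that $\Sigma\le W\le(d+1)\Sigma$.

### 3.2 A lower bound

We first give a dual form of (5).

**Lemma 3.1.** *For any factor, $W_0$ is the supremum of $\langle f,h\rangle^2$ over centered polynomials $h$ with $G_h\preccurlyeq I_d$.*

*Proof.* For a positive semi-definite $D$ of trace 1 and a centered polynomial $h$, let
$$\Phi(D,h):=2\langle f,h\rangle-\operatorname{tr}(DG_h).$$
If $D=\operatorname{diag}(p)$ with $p$ positive, then $\operatorname{tr}(DG_h)=\sum_\alpha(p\cdot\alpha)h_\alpha^2$. Hence $\sup_h\Phi(D,h)=\sum_{\alpha\neq0}f_\alpha^2/(p\cdot\alpha)$. Diagonalizing a general $D$ amounts to changing the factor. Thus $W_0$ is the infimum of $\sup_h\Phi(D,h)$ over positive definite $D$ of trace 1.

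Allowing singular $D$ does not lower this infimum. Indeed, replacing $D$ by $(1-\delta)D+\delta I_d/d$ multiplies the supremum by at most $1/(1-\delta)$.

Now $\Phi$ is continuous and affine in $D$, which ranges over a compact convex set, and it is concave in $h$. Under these conditions the minimax theorem of Fan (1953) allows us to exchange the infimum and the supremum. Therefore
$$W_0=\sup_h\big(2\langle f,h\rangle-\lambda_{\max}(G_h)\big).$$
Optimizing over scalar multiples of $h$ concludes the proof. ∎

The next lemma is an inequality of Cramér–Rao type. It is a finite-sample analogue, for arbitrary plans, of the information bounds of Greenwood, McKeague and Wefelmeyer (1998).

**Lemma 3.2.** *Let $h\in L^2$ be centered, with $\|h-P_Vh\|^2\le\dim V$ for all subspaces $V$. Then $\Psi(\hat\mu)\ge\langle f,h\rangle^2$ for every resampling estimator.*

*Proof.* Condition on the plan. Let $\mathcal F_k$ be generated by $Z^0,\dots,Z^k$, and write $P_k:=P_{V_k}$. For $\varphi\in L^2$ and $k\geq1$,
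$$E(\varphi(U^k)\mid\mathcal F_{k-1})=P_k\varphi(U^{r(k)})=P_k\varphi(U^k).\tag{6}$$
Set $S_0:=h(U^0)$, $S_k:=(h-P_kh)(U^k)$ and $S:=\sum_{k=0}^nS_k$. By (6), the $S_k$ are martingale differences. Hence $E(S^2)\le N$.

We show by induction on $k$ that $E(S\varphi(U^k))=\langle\varphi,h\rangle$ for all $\varphi\in L^2$. This is clear for $k=0$. For $k\ge1$, write
$$\varphi(U^k)=P_k\varphi(U^{r(k)})+(\varphi-P_k\varphi)(U^k).$$
By induction, the first term contributes $\langle P_k\varphi,h\rangle$. By (6), the second is a martingale difference at time $k$, so it is orthogonal to $S_j$ for $j\ne k$. It contributes $\langle\varphi-P_k\varphi,h-P_kh\rangle=\langle\varphi-P_k\varphi,h\rangle$. This completes the induction.

As the weights have sum 1, we get $E(S(\hat\mu-\mu))=\langle f,h\rangle$. By the Cauchy–Schwarz inequality, the conditional variance of $\hat\mu$ is at least $\langle f,h\rangle^2/N$. Average over the plan and use $E(1/N)\ge1/E(N)$. ∎

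**Theorem 3.1.** *Every resampling estimator satisfies $\Psi(\hat\mu)\ge\max(\Sigma,W_0)\ge W/2$.*

*Proof.* Lemma 3.2 applies to $h=\bar f/\sqrt\Sigma$. By (2), it also applies to the polynomials in Lemma 3.1. ∎

### 3.3 A matching algorithm

Let $p\ne0$ have non-negative entries with sum at most 1, and set $\ell_\alpha:=p\cdot\alpha$. Let $\mathcal H$ be the space of $h\in L^2$ such that $h_\alpha=0$ whenever $\ell_\alpha=0$. On $\mathcal H$, define the equivalent Hilbert norm
$$\|h\|_p^2:=\sum_{\alpha:\,\ell_\alpha>0}(1+1/\ell_\alpha)h_\alpha^2.$$
Let $v:=(\varepsilon_1\sqrt{p_1},\dots,\varepsilon_d\sqrt{p_d})$, where the $\varepsilon_i$ are independent uniform signs.

**Lemma 3.3.** *There are bounded linear maps $R_v:\mathcal H\to\mathcal H$ such that, for $h\in\mathcal H$, we have $P_vR_vh=P_vh$, $E(R_vh)=0$, and*
$$E\|R_vh\|^2\le2\|h\|_p^2.\tag{7}$$
*If moreover $h_\alpha=0$ whenever $\ell_\alpha<2\max_ip_i$, then*
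$$E\|R_vh\|_p^2\le4\sum_\alpha(1+1/\ell_\alpha)^2h_\alpha^2.\tag{8}$$

*Proof.* Assume first that $h$ is a polynomial. Let
$$K_v:=\sum_{i,j}v_iv_ja_j^*a_i=(v\cdot u-\partial_v)\partial_v.$$
In coordinates where $v$ is parallel to $e_1$, this operator multiplies $H_\alpha$ by $|v|^2\alpha_1$. Hence $P_vK_v=0$. The mean $K:=E(K_v)=\sum_ip_ia_i^*a_i$ multiplies $H_\alpha$ by $\ell_\alpha$. Set $R_v:=(K-K_v)K^{-1}$. The first two properties follow.

We have
$$K_v-K=\sum_{i<j}\varepsilon_i\varepsilon_j\sqrt{p_ip_j}\,(a_j^*a_i+a_i^*a_j),$$
where $a_j^*a_iH_\alpha=\sqrt{\alpha_i(\alpha_j+1)}\,H_{\alpha-e_i+e_j}$ for $i\neq j$. Only terms with $p_ip_j>0$ occur, so $R_vh\in\mathcal H$. The products $\varepsilon_i\varepsilon_j$, $i<j$, are orthonormal. Thus, for any non-negative weights $\psi$,
$$E\sum_\beta\psi(\beta)(R_vh)_\beta^2\le2\sum_\alpha\frac{h_\alpha^2}{\ell_\alpha^2}\sum_{i\ne j}p_ip_j\alpha_i(\alpha_j+1)\,\psi(\alpha-e_i+e_j).$$
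Since $\sum_{i,j}p_ip_j\alpha_i(\alpha_j+1)\le\ell_\alpha(\ell_\alpha+1)$, taking $\psi=1$ gives (7).

For (8), take $\psi(\beta)=1+1/\ell_\beta$. If $h_\alpha\ne0$, then $\ell_{\alpha-e_i+e_j}\ge\ell_\alpha-p_i\ge\ell_\alpha/2$, and so $\psi(\alpha-e_i+e_j)\le2\psi(\alpha)$.

As $v$ takes finitely many values, (7) shows that each $R_v$ is bounded. All assertions extend to $\mathcal H$ by continuity. ∎

Algorithm 1 is a hit-and-run sampler (Smith 1984) along given unit vectors. Kahalé (2019) uses updates of the same form along other directions.

> **Algorithm 1.** Input: $g$, a factor $A$, and unit vectors $v_1,\dots,v_d$.
> 1. Draw $U\sim N(0,I_d)$. Set $X\gets AU$ and $S\gets g(X)$.
> 2. For $k=1,\dots,d$, draw $\xi\sim N(0,1)$ and set, in this order, $t\gets\xi-v_k\cdot U$, $U\gets U+tv_k$, $X\gets X+tAv_k$ and $S\gets S+g(X)$.
> 3. Return $S/(d+1)$.

Its output is a resampling estimator with $N=2d$. The vectors $Av_k$ can be computed once in $O(d^3)$ operations. Each run then takes $O(d^2)$ operations and $d+1$ evaluations of $g$.

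**Theorem 3.2.** *There are $A$ and $v_1,\dots,v_d$, depending on $g$ and $M$, for which Algorithm 1 has variance at most $6W/d$. Hence $\Psi\le12W$.*

*Proof.* By (5), choose $A$ and a positive probability vector $p$ with $\|\bar f\|_p^2\le(1+1/d)W$. Let $v_1,\dots,v_d$ be independent copies of $v$. The successive values of $U$ form a stationary Markov chain whose transition operator $P:=E(P_v)$ is positive semi-definite. The variance of the output is therefore at most $2s/(d+1)$, where
$$s:=\langle\bar f,y\rangle,\qquad y:=\sum_{j=0}^dP^j\bar f.$$

Let $z_v:=\bar f-R_v\bar f$. By Lemma 3.3, $P_vz_v=0$, $E(z_v)=\bar f$ and $E\|z_v\|^2\le3\|\bar f\|_p^2$. Hence
$$s^2=\big(E\langle z_v,y-P_vy\rangle\big)^2\le3\|\bar f\|_p^2\,\langle y,y-Py\rangle\le3\|\bar f\|_p^2\,s.$$
The last step uses $y-Py=\bar f-P^{d+1}\bar f$ and $\langle y,P^{d+1}\bar f\rangle\ge0$. Thus the variance is at most $6W/d$. The output is unbiased for each fixed sequence of directions, so some fixed sequence does at least as well. ∎

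Functions with zero average along lines, such as $z_v$, are also used by Kook and Vempala (2026) to bound the spectral gap of hit-and-run on convex bodies.

### 3.4 GRDR versus optimal resampling

GRDR redraws only nested subspaces. We now show that this restriction costs at most a logarithmic factor.

**Theorem 3.3.** *There is a factor $A$, depending on $g$ and $M$, such that $\sum_{i=0}^{d-1}C(i)\le175W$. With this factor and $q_i=1/(i+1)$, GRDR satisfies*
$$\Psi(f_n)\le1400(1+\ln d)\,\Psi(\hat\mu)$$
*for every resampling estimator $\hat\mu$.*

*Proof.* Start from a factor $A$ and a positive probability vector $p$ with $174\|\bar f\|_p^2\le175W$. After permuting coordinates, $p_1\ge\dots\ge p_d$. Set $t_\alpha:=1+1/\ell_\alpha$. We claim that, for each integer $k\ge1$, some subspace $F_k$ of dimension at most $3k$ satisfies
$$\|P_{F_k}\bar f\|^2\le\sum_{0<\ell_\alpha<2/k}f_\alpha^2+\frac8{k^2}\sum_{\ell_\alpha\ge2/k}t_\alpha^2f_\alpha^2.\tag{9}$$

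If $k\ge d$, take $F_k=\mathbb R^d$. Otherwise we apply Maurey's sampling argument (Pisier 1981) twice. Let $p'$ be obtained from $p$ by setting its first $k$ entries to 0, so that $\max_ip'_i\le1/k$. Write
$$P_{\operatorname{span}(e_1,\dots,e_k)}\bar f=f^-+f^+,$$
where $f^-$ collects the terms with $\ell_\alpha<2/k$. Every index $\alpha$ that occurs in $f^-$ or $f^+$ satisfies $p'\cdot\alpha=\ell_\alpha$.

Draw $v_1,\dots,v_{2k}$ independently as in Lemma 3.3, with $p'$ in place of $p$. Let $R$ and $R'$ be the averages of $R_{v_j}$ over $j\le k$ and over $j>k$, respectively. Let $F:=\operatorname{span}(e_1,\dots,e_k,v_1,\dots,v_{2k})$. Since $P_FR=P_FR'=P_F$ on the domain of $R$,
$$P_F\bar f=P_F(f^-+R'Rf^+).$$
The operators $R_{v_j}$ are independent and have mean 0. Thus
$$\begin{aligned}E\|P_F\bar f\|^2&\le\|f^-\|^2+E\|R'Rf^+\|^2\\&\le\|f^-\|^2+\frac2kE\|Rf^+\|_{p'}^2\\&\le\|f^-\|^2+\frac8{k^2}\sum_\alpha t_\alpha^2(f^+_\alpha)^2.\end{aligned}$$
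The second inequality follows from (7), and the third from (8). Hence some realization of $F$ satisfies (9).

Now let $k$ range over $1,2,4,\dots$. As $t_\alpha\le\frac32\max(1,2/\ell_\alpha)$,
$$\sum_{k<2/\ell_\alpha}k+\sum_{k\ge2/\ell_\alpha}\frac{8t_\alpha^2}{k}\le\frac4{\ell_\alpha}+\frac{16t_\alpha^2}{\max(1,2/\ell_\alpha)}\le28t_\alpha.$$
Therefore $\sum_kk\|P_{F_k}\bar f\|^2\le28\|\bar f\|_p^2$.

The spaces $F_1+F_2+F_4+\dots+F_k$ are nested and have dimension less than $6k$. Choose an orthogonal matrix $O$ such that each of them is spanned by an initial set of columns of $O$. For the factor $AO$, we have $C(i)\le\|P_{F_k}\bar f\|^2$ whenever $i\ge6k$. Using this bound for $6k\le i<12k$, and $C(i)\le\Sigma$ for $i\le5$, gives
$$\sum_{i=0}^{d-1}C(i)\le6\Sigma+6\cdot28\|\bar f\|_p^2\le175W.$$
The second assertion follows from (4), the inequality $E(N)<2d$ and Theorem 3.1. ∎

**Theorem 3.4.** *Let $M=I_d$. There is a polynomial $g$, computable in $O(d)$ operations, such that GRDR has $\Psi(f_n)\ge\frac12\ln^2(d+1)$ for all $A$ and $q$, whereas Algorithm 1 can achieve $\Psi\le18+6\ln d$.*

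*Proof.* Let $\chi_{m,d}(u):=L_m^{(d/2-1)}(|u|^2/2)$, where $L_m^{(a)}$ is the Laguerre polynomial. We use the following standard facts (Szegő 1975, Chapter V). For fixed $d$, the $\chi_{m,d}$ are orthogonal, with $\|\chi_{m,d}\|^2=\prod_{j<m}(d/2+j)/m!$. The polynomial $\chi_{j,1}$ is a multiple of the Hermite polynomial of degree $2j$. By the generating function,
$$\chi_{m,d}(u)=\sum_{j_1+\dots+j_d=m}\ \prod_{i=1}^d\chi_{j_i,1}(u_i).$$
Hence $\chi_{m,d}$ involves only Hermite polynomials of total degree $2m$, and integrating out $k<d$ coordinates turns it into $\chi_{m,d-k}$.

Set $g:=d^{-1/2}\sum_{m=1}^d\chi_{m,d}/\|\chi_{m,d}\|$. The three-term recurrence evaluates $g$ in $O(d)$ operations. As $g$ is radial, $f=g$ for every factor. We have $\Sigma=1$, and taking $p$ uniform in (5) gives
$$W\le1+\sum_{m=1}^d\frac1{2m}\le\frac{3+\ln d}2.$$
Theorem 3.2 now yields the assertion on Algorithm 1.

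For $1\le k<d$,
$$C(k)=\frac1d\sum_{m=1}^d\prod_{j<m}\frac{d-k+2j}{d+2j}\ge\frac1d\sum_{m=1}^d\Big(1-\frac kd\Big)^m\ge\frac12\Big(\frac1k-\frac1d\Big).$$
Consequently, for $0\le k\le d$,
$$C(k)\ge\frac12\Big(\frac1{k+1}-\frac1{d+1}\Big).\tag{10}$$

Condition on $J_1,\dots,J_{n-1}$. The covariance between the values of $f$ at iterations $s\le t$ is $C(J)=\sum_{i\ge J}\Delta_i$, where $J:=\max(0,J_s,\dots,J_{t-1})$. For $0\le i<d$, the steps with $J_k>i$ cut $\{1,\dots,n\}$ into $m_i:=1+\#\{k:J_k>i\}$ intervals. At least $n^2/m_i$ ordered pairs of iterations lie in a common interval. The conditional variance is thus at least $\sum_i\Delta_i/m_i$.

As $m_i$ is non-increasing, summation by parts shows that this sum is non-decreasing in each $C(k)$, $k<d$. Also, $\sum_im_i=N$. By (10) and the Cauchy–Schwarz inequality,
$$\sum_{i=0}^{d-1}\frac{\Delta_i}{m_i}\ge\frac12\sum_{i=1}^d\frac1{i(i+1)m_{i-1}}\ge\frac1{2N}\Big(\sum_{i=1}^d\frac1{\sqrt{i(i+1)}}\Big)^2\ge\frac{\ln^2(d+1)}{2N}.$$
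The last step uses $\ln(1+1/i)\le1/\sqrt{i(i+1)}$. Averaging over the $J_k$ concludes the proof. ∎

## 4 Sharp bounds in terms of the eigenvalues

Write $M=Q\Lambda Q^T$, with $Q$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. This section uses the PCA factor $A=Q\sqrt\Lambda$.

A function $g$ is *$(\kappa,M)$-Lipschitz* (Kahalé 2019) if
$$E((g(Y)-g(Y'))^2)\le\kappa^2E|Y-Y'|^2$$
for all centered Gaussian vectors $(Y,Y')$ with $\operatorname{Cov}(Y)\preccurlyeq M$ and $\operatorname{Cov}(Y')\preccurlyeq M$. For smooth $f$, it is sufficient that
$$\|\Gamma\cdot\nabla f(Y)\|\le\kappa\rho,\qquad\text{where }\rho^2:=\sum_i\lambda_iE(\Gamma_i^2),\tag{11}$$
for all centered Gaussian vectors $(Y,\Gamma)$ with $\operatorname{Cov}(Y)\preccurlyeq I_d$. To see this, apply $A^{-1}$ to the two vectors in the definition and integrate along the segment between them. Every point of the segment has covariance at most $I_d$.

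When checking (11), we write $Y=BZ$ and $\Gamma=B'Z$, where $Z$ is a standard Gaussian vector and $B$ has operator norm at most 1.

### 4.1 Optimality of the PCA bound

By (1), GRDR achieves $\Psi\le4\kappa^2(\sum_i\sqrt{\lambda_i})^2$ on $(\kappa,M)$-Lipschitz functions. Theorem 4.1 matches this bound, even against estimators designed with full knowledge of $g$. We need a standard net argument for random tensors.

**Lemma 4.1.** *For each $m\ge1$, there is a tensor $T_m\in(\mathbb R^m)^{\otimes6}$ with entries $\pm m^{-5/2}$ and the following property. Partition the six slots into classes, the largest of which has size $b$, and attach to each class a tensor $x_a$ on its slots. Then*
$$|\langle T_m,\textstyle\bigotimes_ax_a\rangle|\le16\,m^{(b-5)/2}\prod_a|x_a|.$$

*Proof.* Choose the signs independently and uniformly, and fix a partition. For fixed unit tensors $x_a$, Hoeffding's inequality shows that the left side exceeds $8m^{(b-5)/2}$ with probability at most $2\exp(-32m^b)$. Each of the at most six unit spheres has a $1/12$-net with at most $25^{m^b}$ points. By multilinearity, the supremum over the spheres is at most twice the maximum over the nets. There are 203 partitions, so the failure probability is at most $406\cdot25^6e^{-32}<1$. ∎

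**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every positive definite $M$ and every $\kappa>0$, there is a $(\kappa,M)$-Lipschitz polynomial $g$ of degree at most 6 for which every resampling estimator satisfies*
$$\Psi(\hat\mu)\ge c\,\kappa^2\Big(\sum_{i=1}^d\sqrt{\lambda_i}\Big)^2.$$

*Proof.* Let $\tau:=\sum_i\sqrt{\lambda_i}$. If $\sqrt{\lambda_1}\ge\tau/12$, take $f(u)=\kappa\sqrt{\lambda_1}u_1$ and use $\Psi\ge\Sigma$. We may thus assume that $\sum_{i>6}\sqrt{\lambda_i}\ge\tau/2$.

*The construction.* For $m=1,2,4,\dots$, let $\mathcal B_m:=\{6m-5,\dots,12m-6\}$. These blocks partition the positive integers. Sums over $m$ below are restricted to $12m-6\le d$. Split $\mathcal B_m$ into six groups of size $m$, and let $u^{m,1},\dots,u^{m,6}$ be the corresponding parts of $u$. Set
$$\theta_m(u):=T_m(u^{m,1},\dots,u^{m,6}),\qquad s_m:=\sqrt{\lambda_{12m-6}},$$
$$f:=\sum_ms_m\theta_m,\qquad h:=\frac1{16}\sum_m\theta_m.$$

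*The lower bound.* The $\theta_m$ are centered and orthogonal, with $\|\theta_m\|^2=m$. The derivatives $\partial_ih$ and $\partial_jh$ are orthogonal unless $i$ and $j$ are in the same group. If $x$ is supported on one group of $\mathcal B_m$, then $\|x\cdot\nabla h\|$ is $1/16$ times the norm of the contraction of $T_m$ with $x$. By Lemma 4.1 with $b=5$, this is at most $|x|$. Thus $G_h\preccurlyeq I_d$.

The block $\mathcal B_{2m}$ has $12m$ elements, and $\sqrt{\lambda_i}\le s_m$ for those at most $d$. Hence
$$\langle f,h\rangle=\frac1{16}\sum_mms_m\ge\frac1{192}\sum_{i>6}\sqrt{\lambda_i}\ge\frac\tau{384}.$$
By (2) and Lemma 3.2, $\Psi\ge(\tau/384)^2$. It remains to prove (11) with an absolute constant in place of $\kappa$. Rescaling $f$ then gives the theorem.

*The Lipschitz condition.* The variable $\Gamma\cdot\nabla f(Y)$ is a sum of six terms, one for each slot. They are treated identically, so consider
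$$\sum_ms_mT_m(\Gamma^{m,1},Y^{m,2},\dots,Y^{m,6}).\tag{12}$$
Let $\rho_m^2:=s_m^2E|\Gamma^{m,1}|^2$, so that $\sum_m\rho_m^2\le\rho^2$.

We use two facts on Wick products (Janson 1997, Chapter 3). First, a product of centered jointly Gaussian variables is a sum over the partial matchings of its factors. Each matching contributes the product of the covariances of the matched pairs times the Wick product of the unmatched factors. Second, for any tensor $S$ of order $r$,
$$\Big\|\sum S_{k_1\dots k_r}:\!Z_{k_1}\cdots Z_{k_r}\!:\Big\|^2\le r!\,|S|^2.$$
As Wick products are multilinear and $B$ is a contraction, it follows that
$$\Big\|\sum S_{i_1\dots i_r}:\!Y_{i_1}\cdots Y_{i_r}\!:\Big\|^2\le r!\,|S|^2,\tag{13}$$
$$\Big\|\sum S_{i_1\dots i_r}:\!\Gamma_{i_1}Y_{i_2}\cdots Y_{i_r}\!:\Big\|^2\le r!\,E|S(\Gamma,\cdot)|^2,\tag{14}$$
where $S(\Gamma,\cdot)$ is the contraction of $S$ with $\Gamma$ in the first slot.

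Expand (12) over the partial matchings of the six slots. For the empty matching, apply (14) to the direct sum $S$ of the tensors $s_mT_m$. The blocks are disjoint, so Lemma 4.1 with $b=5$ gives
$$E|S(\Gamma,\cdot)|^2=\sum_ms_m^2E|T_m(\Gamma^{m,1},\cdot)|^2\le256\rho^2.$$

Now fix a non-empty matching and a block $m$. Each matched pair contracts $T_m$ with an $m\times m$ cross-covariance matrix. Since $B$ is a contraction, the Euclidean norm of this matrix is at most $\sqrt m$ for a pair of $Y$-slots, and at most $\rho_m/s_m$ for a pair that contains the $\Gamma$-slot.

Let $y$ be the number of matched pairs of $Y$-slots. Apply Lemma 4.1 with the following classes: each matched pair, the set of unmatched $Y$-slots if it is non-empty, and the $\Gamma$-slot if it is unmatched. Together with (13) or (14), this bounds the $L^2$ norm of the term by
$$16\sqrt{6!}\;\rho_m\,m^{(y+b-5)/2}.$$
If the $\Gamma$-slot is unmatched, $(y,b)$ is $(1,3)$ or $(2,2)$. If it is matched, $(y,b)$ is $(0,4)$, $(1,2)$ or $(2,2)$. In all cases $y+b\le4$. Finally, $\sum_m\rho_mm^{-1/2}\le\sqrt2\,\rho$, because $m$ ranges over powers of 2. Summing over the finitely many matchings proves (11). ∎

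### 4.2 An example computable in linear time

The variance bound (1) holds whatever the time needed to evaluate $g$, but the running time analysis of GRDR assumes that this time is $O(d)$. We do not claim this for the polynomial in Theorem 4.1. The next example meets the assumption, when elementary functions have unit cost, and loses a power of $\ln d$.

**Proposition 4.1.** *Let $M$ be diagonal and $d\ge2$. There is a $(\kappa,M)$-Lipschitz function, computable with $O(d)$ arithmetic operations, sines and powers, for which every resampling estimator satisfies $\Psi(\hat\mu)\ge c\kappa^2(\sum_i\sqrt{\lambda_i})^2/\ln^7d$. Here $c>0$ is an absolute constant.*

*Proof.* After permuting coordinates, we can take $Q=I_d$. Let $k$ be the least even integer with $2^k\ge d$, and let
$$\phi(x):=\sin(3kx)\sin^kx=\pm2^{-k}\sum_{j=0}^k(-1)^j\binom kj\sin((2k+2j)x).$$
Then $\phi$ is odd, $|\phi'|\le4k$ and $|\phi''|\le16k^2$.

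Let $\xi\sim N(0,1)$, $s\ge0$ and $\eta(\omega):=\omega e^{-s^2\omega^2/2}$. By the mean value theorem for finite differences, $E\phi'(s\xi)=\pm\eta^{(k)}(\omega_0)$ for some $\omega_0\in[2k,4k]$. On the complex circle $|\omega-\omega_0|=k$ we have $\operatorname{Re}(\omega^2)\ge0$, and so $|\eta|\le5k$. Cauchy's estimate gives
$$|E\phi'(s\xi)|\le5k\,\frac{k!}{k^k}\le10k\,2^{-k}\le\frac{10k}d.\tag{15}$$
Also, $\sin^{2k}x\ge1/4$ for $|x-\pi/2|\le k^{-1/2}$. Hence $E(\phi(\xi)^2)\ge c'k^{-1/2}$ for an absolute constant $c'>0$.

Set $f(u):=\sum_i\sqrt{\lambda_i}\phi(u_i)$ and $h(u):=\sum_i\phi(u_i)$. By (15), $G_h\preccurlyeq66k^2I_d$. Lemma 3.2, applied to a multiple of $h$, gives
$$\Psi\ge\frac{c'^2}{66k^3}\Big(\sum_i\sqrt{\lambda_i}\Big)^2.$$
It now suffices to prove (11) with $\kappa=O(k^2)$ and to rescale $f$.

Absorb $\sqrt{\lambda_i}$ into $\Gamma_i$, so that $\rho=|B'|$, and let $b_i:=E\phi'(Y_i)$. We must bound the norm of $b\cdot\Gamma+\Xi$, where
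$$\Xi:=\sum_i\Gamma_i(\phi'(Y_i)-b_i).$$
By (15), $\|b\cdot\Gamma\|\le10k\rho$. The variable $\Xi$ is an odd function of $Z$, hence centered, and its gradient in $Z$ is
$$B'^T(\phi'(Y_i)-b_i)_i+B^T(\Gamma_i\phi''(Y_i))_i.$$
The second vector has $L^2$ norm at most $16k^2\rho$. The first is centered, and its Jacobian $B'^T\operatorname{diag}(\phi''(Y_i))B$ has Euclidean norm at most $16k^2\rho$. By the Poincaré inequality, its $L^2$ norm is at most $16k^2\rho$ as well. A second use of that inequality gives $\|\Xi\|\le32k^2\rho$. ∎

### 4.3 Lipschitz functions

For ordinary Lipschitz functions, (1) can be improved by taking the $q_i$ proportional to the eigenvalues rather than to their square roots. The upper bound controls variance components by derivatives, as in gradient-based dimension reduction (Zahm et al. 2020). The lower bound uses the Euclidean norm, which Kahalé (2019, Section 4.1) used to test the error bound for his Markov chain.

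**Theorem 4.2.** *Assume that $g$ is locally Lipschitz and $E|\nabla g(X)|^2\le\kappa^2$, as is the case if $g$ is $\kappa$-Lipschitz. Then GRDR with $A=Q\sqrt\Lambda$ and $q_i=\lambda_{i+1}/\lambda_1$ satisfies*
$$\operatorname{Var}(f_n)\le\frac{2\kappa^2}d\operatorname{tr}(M),$$
*and so $\Psi(f_n)\le4\kappa^2\operatorname{tr}(M)$. Conversely, for $g(x)=\kappa|x|$, every resampling estimator has $\Psi(\hat\mu)\ge\kappa^2\operatorname{tr}(M)/(2\pi)$.*

*Proof.* Every index $\alpha$ that contributes to $\Delta_{i-1}$ has $\alpha_i\ge1$. Hence
$$\Delta_{i-1}\le\|\partial_if\|^2=\lambda_iE\big((Q^T\nabla g(X))_i^2\big).$$
Thus $\sum_i\Delta_i/q_i\le\lambda_1\kappa^2$. As $\sum_iq_i=\operatorname{tr}(M)/\lambda_1$, the upper bound follows from (3).

For $g(x)=\kappa|x|$, take $h(u):=(|u|^2-d)/2$, so that $G_h=I_d$. Gaussian integration by parts and the homogeneity of $f$ give
$$\langle f,h\rangle=\tfrac12E(U\cdot\nabla f(U))=\tfrac\kappa2E|AU|.$$
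By the Cauchy–Schwarz inequality, $|AU|\sqrt{\operatorname{tr}(M)}\ge\sum_i\lambda_i|U_i|$. Hence $E|AU|\ge\sqrt{2\operatorname{tr}(M)/\pi}$. Lemma 3.2 concludes the proof. ∎

The ratio $(\sum_i\sqrt{\lambda_i})^2/\operatorname{tr}(M)$ lies between 1 and $d$, and equals $d$ for $M=I_d$. For resampling estimators, Theorems 4.1 and 4.2 therefore separate the $(\kappa,M)$-Lipschitz class from the $\kappa$-Lipschitz class by a factor that can be of order $d$.

### 4.4 A basket option

In the basket call example of Kahalé (2023, Section 4.3), $M$ is a correlation matrix and
$$g(x)=\Big(\frac1d\sum_{i=1}^d e^{\sigma_i\sqrt t\,x_i-\sigma_i^2t/2}-K_0\Big)^+,$$
where $t$ is the maturity, $K_0$ is the discounted strike, and the volatilities satisfy $0\le\sigma_i\le\sigma$. That paper obtains $\operatorname{Var}(f_n)=O(1/d)$ when $\lambda_i=O(i^\gamma\lambda_1)$ for some $\gamma<-2$. Here $\operatorname{tr}(M)=d$ and
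$$E|\nabla g(X)|^2\le\frac1{d^2}\sum_{i=1}^d\sigma_i^2t\,e^{\sigma_i^2t}\le\frac{\sigma^2t\,e^{\sigma^2t}}d.$$
Theorem 4.2 thus gives $\operatorname{Var}(f_n)\le2\sigma^2te^{\sigma^2t}/d$ for every positive definite correlation matrix, with no decay condition. For fixed $\sigma$ and $t$, once the PCA is computed, averaging independent runs achieves variance $\epsilon^2$ in $O(d^2+d\epsilon^{-2})$ expected time.
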